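# Interval Predictor Models from Corrupted Data: Optimal Reliability Rates for Linear Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reliability theorem of Campi, Calafiore and Garatti concerns an interval predictor with $d$ parameters, identified from $N$ independent and identically distributed observations of which $k$ are discarded. This paper lets an adversary who has seen the sample replace up to $m$ observations, where $m$ is known. For model classes identified by linear programming, we construct a predictor whose misprediction probability is, with confidence $1-\beta$, at most an absolute constant times
$$\frac{k+m+d+\ln(1/\beta)+\min\{md,\ \sqrt{md\ln(eN/d)}\}}{N}.$$
The predictor is a vote among models of the class, none costing more than the usual solution. It need not itself belong to the class. For spherical models with $4\le d\le N$, optimal discarding and $\beta\le1/50$, we prove that no method subject to the same cost restriction has a better rate, whatever $k$ and $m$ are.

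*Key words:* Interval Prediction, Scenario Approach, Adversarial Outliers, Linear Programming, Minimax Rates.

## 1 Introduction

An interval predictor model (IPM) maps an explanatory variable to an interval meant to contain the system output. Campi, Calafiore and Garatti [6] identify an IPM by minimizing a convex measure of width while covering all but $k$ of $N$ observations. Their Theorem 3 certifies, with confidence $1-\beta$ and for any discarding algorithm, a misprediction probability of order $(k+dL+\ln(1/\beta))/N$. Here $d$ is the number of optimization variables and, throughout this paper,
$$L:=\ln(eN/d).$$

The factor $L$ was later removed: see [7] for $k=0$ and [4], [8] for discarded constraints that are violated. Sharper bounds for particular removal schemes are in [16] and [5]. In all these results the outliers must be independent draws from the same distribution as the other data. Records altered after collection are not covered.

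Arbitrary alteration of $m$ records is known in learning theory as nasty noise [3]. For linear classes, uniform convergence withstands it and gives the rate
$$(k+m+dL+\ln(1/\beta))/N,\tag{1}$$
in which the logarithm has returned. In binary classification, Larsen, Pabbaraju and Shetty [11] showed that a constant number of inserted points, even correctly labelled ones, can force this logarithm on the known optimal voting learners. They asked for the optimal rate, in particular when the insertions are few. With unrestricted insertions the logarithm cannot be avoided in general [15].

### 1.1 Objectives of this paper

We determine, up to a constant factor, how much reliability is lost to $m$ corrupted observations in linear IPM classes. The term $dL$ in (1) is replaced by
$$d+\min\{md,\sqrt{mdL}\},$$
and a lower bound for the spherical models of [6] shows that this is optimal. In particular, the best rate for uncorrupted data survives $d/L$ corruptions, and (1) is improved by an unbounded factor whenever $L\to\infty$ and $k+m+\ln(1/\beta)=o(dL)$.

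The identification procedure has to be supplemented for this purpose, since a single corrupted observation can bring the term $dL$ back (Section 5). We keep the cost found by the procedure of [6] and let models within that cost vote.

### 1.2 Problem statement

Observations are pairs $x=(\varphi,y)$ with $\varphi\in\Phi\subseteq\mathbb R^n$ and $y\in\mathbb R$. We take $1\le d\le N$, $0\le k<N$ and $0\le m\le N$.

**Assumption 1 (Corrupted data)** *The clean observations $x^\circ(1),\dots,x^\circ(N)$ are independent, with a common unknown distribution $\mathbb P$. The user knows $m$ and receives $x(1),\dots,x(N)$, where $x(t)\ne x^\circ(t)$ for at most $m$ indices $t$.*

**Remark 1** The corrupted positions and their new values may depend on $\mathbb P$, on the whole clean sample and on the identification method. The setting of [6] is $m=0$. ⋆

The reliability of an IPM $I$ is $R(I):=\mathbb P\{y\in I(\varphi)\}$. As is customary, measurability of the quantities considered is assumed.

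**Problem** *From the received data, construct an IPM that respects the cost achieved by discarding $k$ observations, and whose guaranteed reliability is as high as possible.*

### 1.3 Structure of the paper

Section 2 describes the model classes and the voting operation. Section 3 constructs the predictor, and Section 4 states the upper and lower bounds. An example follows in Section 5 and conclusions in Section 6. The proofs are in the Appendix.

## 2 Interval predictor models

### 2.1 Convex and linear classes

A class consists of nonempty compact intervals $I_z(\varphi)$ indexed by $z\in Z\subseteq\mathbb R^d$, together with a cost $\mu(z)$. We write $E_z:=\{(\varphi,y):y\notin I_z(\varphi)\}$ for the set of observations that $z$ mispredicts.

**Definition 1 (Convex class)** *A class is convex if $Z$ and all the sets $\{z\in Z:y\in I_z(\varphi)\}$ are closed and convex, $\mu$ is convex and continuous, and $\mu$ has a minimizer subject to covering any finite, possibly empty, set of observations.*

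For such a set $S$, let $z(S)$ be the minimizer of least Euclidean norm.

**Definition 2 (Linear class)** *A convex class is linear if both endpoints of $I_z(\varphi)$ are affine in $z$, $\mu$ is linear, and $Z$ is described by at most $2N$ affine inequalities.*

The dependence on $\varphi$ is arbitrary, and no general position is required. The main example is the *spherical class* of [6, Problem 1.a]. It has $z=(c,r,\gamma)$ with $r,\gamma\ge0$, so that $d=n+2$, and
$$I_z(\varphi)=[\,c^T\varphi-r\|\varphi\|-\gamma,\ c^T\varphi+r\|\varphi\|+\gamma\,],\qquad \mu(z)=\alpha r+\gamma,\quad\alpha\ge0.\tag{2}$$

### 2.2 Votes among models

For a finitely supported probability $\rho$ on $Z$, put
$$p(x):=\rho\{z:x\in E_z\},\qquad I_\rho(\varphi):=\operatorname{conv}\{y:p(\varphi,y)\le1/4\}.\tag{3}$$
An empty interval counts as a misprediction. If $I_\rho(\varphi)$ is nonempty, each of its two endpoints is missed by models of total weight at most $1/4$. Hence, for every $\varphi$,
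$$\rho\{z:I_\rho(\varphi)\subseteq I_z(\varphi)\}\ge1/2.\tag{4}$$

Suppose that all voters cost at most $J$. If $\mu$ measures the largest half-width, (4) shows that the vote has largest half-width at most $J$. If $\mu$ measures the mean half-width, the vote has mean half-width at most $2J$.

## 3 Identification from corrupted data

First solve Problem 1′ of [6] on the received data: an arbitrary algorithm $\mathscr A$ discards $k$ observations, and $\mu$ is minimized subject to covering the others. Call the solution $\hat z$, and let
$$J:=\mu(\hat z).$$
If $\mathscr A$ discards optimally and $k\ge m$, then $J$ is at most the optimal cost on the *clean* data with $k-m$ discards.

We now construct $\rho$, supported on $\{z\in Z:\mu(z)\le J\}$. If $N<16(m+1)$, let $\rho$ be the point mass at $\hat z$. Otherwise, use Construction 2 when the class is linear and $md>L$, and Construction 1 in the remaining cases.

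### 3.1 Voting over disjoint groups

The first construction applies the familiar device of partitioning the data; see e.g. [12].

**Construction 1** Fix $G=16(m+1)$ disjoint groups of $M=\lfloor N/G\rfloor$ indices. In each group, minimize $\mu$ after optimally discarding at most $k'=\lfloor k/(m+1)\rfloor$ observations, with a fixed rule for ties. Replace the result by $\hat z$ if it costs more than $J$. Give each of the $G$ models weight $1/G$.

### 3.2 Voting over subsampled vertices

Construction 1 keeps most voters away from all corrupted observations, which makes the groups small. The second construction lets each voter see some corrupted observations, but limits their influence. Set
$$\lambda:=\ln(4eN/d),\qquad M:=\Big\lceil \tfrac N8\min\big\{1,\sqrt{d/(mL)}\big\}\Big\rceil\le N/4 .\tag{5}$$

With a sequence of draws $\sigma\in\{1,\dots,N\}^M$ we associate a labelled list of affine functions of $z$:

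- The *fixed* functions are the $d$ coordinates and the functions $g$ whose inequalities $g\le0$ describe $Z$.
- Each draw $x(\sigma_i)=(\varphi,y)$ adds $\min I_z(\varphi)-y$ and $y-\max I_z(\varphi)$, extended affinely to $\mathbb R^d$. The draw is covered exactly when both are nonpositive.

A *basis* $B$ is a set of $d$ entries of the list that have independent gradients and whose common zero $z_B$ lies in $Z$. The list has at most $4N$ entries, so there are at most $e^{\lambda d}$ bases. Let $v(B)$ be the number of draws mispredicted by $z_B$, and define
$$w(B):=e^{-\lambda v(B)},\qquad W(J):=\sum_{B:\ \mu(z_B)\le J}w(B).$$

**Construction 2** Draw $\sigma$ uniformly. Among the bases with $\mu(z_B)\le J$, draw $B$ with probability $w(B)/W(J)$. Let $\rho$ be the resulting distribution of $z_B$.

Lemma 2 in the Appendix shows that such bases exist. The weights are those of the exponential mechanism [14], and voting over subsamples is bagging; see [10]. The predictor $I_\rho$ is not random once the received data and $J$ are given.

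## 4 Reliability of IPMs

### 4.1 The reliability guarantee

**Theorem 1** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let the class be linear, and let $\beta\in(0,1)$. Put*
$$\Psi:=k+m+d+\ln(1/\beta)+\min\{md,\sqrt{mdL}\}.$$
*With probability at least $1-\beta$ over the clean sample,*
$$R(I_\rho)\ge1-C\,\Psi/N\tag{6}$$
*holds simultaneously for all corruptions and all discarding algorithms $\mathscr A$. For a convex class that is not linear, the same holds with $md$ in place of the minimum.*

Proof: see Appendix A.

Table 1 gives the order of $\Psi$ for $k=0$, $m\ge1$ and fixed $\beta$.

| Number of corruptions | Order of $\Psi$ | Order of the numerator in (1) |
|---|---|---|
| $m\le d/L$ | $d$ | $dL$ |
| $m\le L/d$ | $md$ | $dL$ |
| $\max\{d/L,L/d\}\le m\le dL$ | $\sqrt{mdL}$ | $dL$ |
| $m\ge dL$ | $m$ | $m$ |

*Table 1. The regimes of Theorem 1.*

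**Remark 2** The square root comes from a balance. Let $\theta=M/N$ in Construction 2. The vote misses a number of received observations of order at most $k+d/\theta$. A subsample contains about $\theta m$ corrupted draws, and each gives the adversary about $L$ nats of control over a voter. The choice (5) balances $d/\theta$ against $\theta mL$.

Linearity is what limits this control. A vertex defined by $j$ corrupted constraints still lies on a $j$-dimensional flat defined by clean ones. ⋆

**Remark 3** Discarded and corrupted observations have different prices. Although $\mathscr A$ is arbitrary, $k$ does not enter the minimum in $\Psi$. For $m=0$, (6) has the order of the bounds in [4], [8], though not their constants. ⋆

### 4.2 Optimality

Call a possibly randomized method *cost-respecting* if its output $\hat I$ always has this property: for each $\varphi$, there is $z\in Z$ with $\mu(z)\le J$ and $\hat I(\varphi)\subseteq I_z(\varphi)$. By (4), our method is cost-respecting. So is every method that returns a member of the class of cost at most $J$. Some such restriction is needed, since otherwise one could predict the whole real line.

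**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Consider the spherical class (2), with $\Phi$ the unit ball, $\alpha=1$ and $4\le d\le N$. Let $\mathscr A$ discard optimally, and let $0<\beta\le1/50$. For every cost-respecting method there are a distribution $\mathbb P$ and a randomized corruption satisfying Assumption 1 such that*
$$\operatorname{Prob}\big\{R(\hat I)\le1-c_0\min\{1,\Psi/N\}\big\}>\beta .$$

Proof: see Appendix B.

## 5 An example

The following example shows that the predictor of [6] does not itself satisfy (6).

**Proposition 1** *Take the class of Theorem 2, with $k=0$, $m=1$ and $N/d$ larger than an absolute constant. There are a distribution and a corruption for which, with probability at least $1/2$, every minimizer $\hat z$ satisfies*
$$R(I_{\hat z})\le1-dL/(40N).$$

Proof: see Appendix C.

On the same data and at fixed confidence, the vote mispredicts with probability $O(d/N)$.

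## 6 Conclusions

We extended the reliability guarantee of [6] to adaptively corrupted data and found its optimal order for linear classes. The results concern rates: the constants have not been optimized, and we do not claim that the constructions are computationally efficient. It remains open whether a single member of the class can always attain (6), and whether the square-root term extends to the ellipsoidal models of [6].

## Appendix

Below, $C$ denotes absolute constants whose value may change from line to line. For a measure $\mathbb Q$ and a function $f$, we write $\mathbb Q(f)=\int f\,d\mathbb Q$.

## A Proof of Theorem 1

If $N<16(m+1)$, the claim is trivial for $C\ge16$. Since $md\le\sqrt{mdL}$ exactly when $md\le L$, it suffices to prove the bound with $md$ for Construction 1 and with $\sqrt{mdL}$ for Construction 2.

### A.1 Analysis of Construction 1

The counting step in the next lemma is the argument of Clarkson and Shor [9].

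**Lemma 1** *In a convex class, let $z$ be the solution obtained from $M$ independent observations with law $\mathbb P$ after discarding at most $k'$ of them. Then $\mathbb E\exp(M\,\mathbb P(E_z)/5)\le4^{d+k'}$.*

*Proof.* Every solution $z(S)$ equals $z(S')$ for some $S'\subseteq S$ with $|S'|\le d$. Indeed, the points of $Z$ that are strictly better than $z(S)$, first in cost and then in norm, form a convex set. This set and the constraint sets have empty intersection. Helly's theorem gives a subfamily of at most $d+1$ sets with empty intersection. That subfamily includes the set of better points, because all constraints contain $z(S)$.

Add $M$ fresh observations. Let $\mathcal Z$ be the set of distinct solutions of subsets of the $2M$ observations, and let $\ell_\zeta$ count the observations mispredicted by $\zeta\in\mathcal Z$. Keep each observation independently with probability $1/4$. The kept observations have solution $\zeta$ whenever they include its at most $d$ defining observations and exclude the $\ell_\zeta$ mispredicted ones. These events are disjoint for different $\zeta$, so
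$$\sum_{\zeta\in\mathcal Z}(3/4)^{\ell_\zeta}\le4^d .$$

Pair the original and fresh observations, and swap each pair with probability $1/2$. This preserves both $\mathcal Z$ and the joint law. Let $X_\zeta$ and $X'_\zeta$ count the mispredictions of $\zeta$ in the original and fresh halves. In the average of $(1/4)^{X_\zeta}(5/4)^{X'_\zeta}$ over swaps, a pair with one misprediction contributes the factor $3/4$. A pair with two contributes $5/16\le(3/4)^2$. Therefore
$$\mathbb E\sum_{\zeta\in\mathcal Z}(1/4)^{X_\zeta}(5/4)^{X'_\zeta}\le4^d .$$
Since $z\in\mathcal Z$ and $X_z\le k'$, we obtain
$$\mathbb E(1+\mathbb P(E_z)/4)^M=\mathbb E(5/4)^{X'_z}\le4^{d+k'}.$$
Finally, $1+u/4\ge e^{u/5}$ on $[0,1]$. ∎

Let $z_i^\circ$ be the solution in group $i$ computed from the clean data, without the replacement step. These solutions are independent. By Lemma 1 and Markov's inequality, with probability at least $1-\beta$,
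$$M\sum_{i=1}^G\mathbb P(E_{z_i^\circ})\le5\big(G(d+k')\ln4+\ln(1/\beta)\big).$$

At most $m$ groups are corrupted. Also, $\hat z$ mispredicts more than $k'$ observations in at most $m$ groups, since $(m+1)(k'+1)>k$. In every other group the voter is $z_i^\circ$. As $2m<G/8$, the inequality $p(x)>1/4$ implies that more than $G/8$ of the $z_i^\circ$ mispredict $x$. Using $GM\ge N/2$ and $Gk'\le16k$,
$$1-R(I_\rho)\le\frac8G\sum_i\mathbb P(E_{z_i^\circ})\le C\,\frac{k+(m+1)d+\ln(1/\beta)}N .$$

### A.2 Tools for Construction 2

We use three standard facts.

**(F1)** On a $j$-dimensional affine space, $T$ affine functions have at most $\sum_{i\le j}\binom Ti$ patterns of strict positivity.

It follows that $\{E_z\}$ has VC dimension at most $5d$, because $(10e)^d<2^{5d}$. Moreover, if $z$ is confined to a $j$-dimensional flat, the number of traces of the sets $E_z$ on $2N$ observations is at most
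$$\sum_{i\le j}\binom{4N}i\le\Big(\frac{4N}d\Big)^j\Big(1+\frac d{4N}\Big)^{4N}\le e^{\lambda j+d}.\tag{A.1}$$

**(F2)** Let $\mathcal E$ be a family of sets of VC dimension at most $V$, with $V\ge1$, and let $f\ge0$ be a fixed bounded function. If $\mathbb Q_M$ is the empirical measure of $M$ independent draws from $\mathbb Q$, then
$$\mathbb E\sup_{E\in\mathcal E}|\mathbb Q(f1_E)-\mathbb Q_M(f1_E)|\le C\sqrt{V\,\mathbb Q(f^2)/M}.$$
This is [17, Theorem 2.14.1] with envelope $f$. The covering numbers it requires follow from [17, Theorem 2.6.4] after reweighting the measure by $f^2$.

**(F3)** Suppose a family of sets has at most $\Pi$ traces on any $2N'$ points. For $N'$ independent draws from $\mathbb P$ and $s>0$, with probability at least $1-4e^{-s}$ every set $E$ of the family satisfies
$$N'\,\mathbb P(E)\le2\,\#\{\text{draws in }E\}+4(\ln\Pi+s).$$
This follows from the relative deviation inequality in [2] and $2\sqrt{ab}\le a/2+2b$.

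The geometric tool is the following.

**Lemma 2 (Completion)** *Let $\mathcal S$ be a sublist containing the fixed functions. Suppose that the functions in $H\subseteq\mathcal S$ have independent gradients and vanish at $z\in Z$. Then there is a basis $B$ with $H\subseteq B\subseteq\mathcal S$ and $\mu(z_B)\le\mu(z)$, such that every function of $\mathcal S$ that is nonpositive at $z$ is nonpositive at $z_B$.*

*Proof.* If $|H|<d$, take a line through $z$ on which all functions of $H$ vanish.

If $\mu$ is nonconstant on the line, move in the direction in which it decreases. Since $\mu$ is bounded below on $Z$, this half-line leaves $Z$. Hence some function describing $Z$ is nonconstant on the half-line and has a zero there. If instead $\mu$ is constant on the line, move towards the zero of a coordinate that is nonconstant on it.

Stop at the first point, possibly $z$ itself, where a function of $\mathcal S$ that is nonconstant on the line vanishes. Its gradient is independent of those in $H$, so add it to $H$. The cost has not increased, and no nonpositive function of $\mathcal S$ has become positive. Repeat until $|H|=d$. ∎

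### A.3 The vote fits the received data

We bound the second moment of $p$, which is the probability that two independent voters both fail. That such joint errors can be free of logarithms is the idea of [1].

**Lemma 3** *For every received data set, $\sum_{t=1}^Np(x(t))^2\le2k+CdN/M$.*

*Proof.* Fix $\sigma$, and let $\hat v$ count the draws mispredicted by $\hat z$. Lemma 2 with $H=\emptyset$ and $z=\hat z$ gives $W(J)\ge e^{-\lambda\hat v}$. The conditional entropy of $B$ equals $\lambda\,\mathbb E[v(B)\mid\sigma]+\ln W(J)$ and is at most $\lambda d$. Thus $\mathbb E[v(B)\mid\sigma]\le\hat v+d$, and
$$\mathbb E\,v(B)\le kM/N+d.$$

Let $\mathbb Q$ be the empirical measure of the received data. The function $p$ is an average over all subsamples, so it does not depend on the realized $\sigma$. By (F2) with $f=p$, and since $p\le1$,
$$\mathbb Q(p^2)=\mathbb E\,\mathbb Q(p\,1_{E_{z_B}})\le\frac{\mathbb E\,v(B)}M+C\sqrt{\frac{d\,\mathbb Q(p^2)}M}.$$
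Solving this inequality gives $\mathbb Q(p^2)\le2k/N+Cd/M$. ∎

### A.4 The influence of the adversary

For a given $\sigma$, form the list of Section 3.2 also from the clean data, and mark its quantities by $^\circ$. Let $f_\sigma$ be the number of draws at corrupted positions. Call the $2f_\sigma$ entries of these draws *unsafe* and all other entries *safe*. The safe entries are the same in both lists. Write $H(B)$ for the safe part of a basis $B$.

**Lemma 4** *For each $\sigma$ there is a sub-probability $\pi_\sigma$ on the subsets of clean bases, determined by $x^\circ(\sigma_1),\dots,x^\circ(\sigma_M)$ alone, with the following property. For every corruption, every $\mathscr A$ and every $H$, the basis $B$ of Construction 2 satisfies*
$$\operatorname{Prob}\{H(B)=H\mid\sigma\}\le e^{b_\sigma}\pi_\sigma(H),\qquad b_\sigma:=C\big(d+\lambda(1+f_\sigma)\big).$$

*Proof.* Write $f=f_\sigma$. For a basis $B$ of either list, apply Lemma 2 to $H(B)$, $z_B$ and the sublist of safe entries. The result $B^*$ is a basis of both lists. It contains $H(B)$, costs no more than $B$, and covers every uncorrupted draw that $B$ covers. Its weight in the other list is therefore at least $e^{-\lambda f}$ times the weight of $B$ in its own list.

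A basis $B$ is the union of a subset of $B^*$ and a set of unsafe entries. So the map $B\mapsto B^*$ is at most $2^{d+2f}$-to-one on either list. Applying it to the clean bases gives
$$W^\circ(J)\le2^{d+2f}e^{\lambda f}\,W(J).\tag{A.2}$$

Put $\Gamma:=1+\lambda(M+d)$ and define
$$\pi_\sigma(H):=\frac{2^{-d}}\Gamma\sum_{\text{clean bases }B\supseteq H}\frac{w^\circ(B)}{W^\circ(\mu(z_B))}.$$
This involves neither $J$ nor the corruption. To bound its mass, order the clean bases by increasing cost, with weights $w_i$ and partial sums $s_i$. Then
$$\sum_B\frac{w^\circ(B)}{W^\circ(\mu(z_B))}\le\sum_i\frac{w_i}{s_i}\le1+\ln\frac{s_{\rm last}}{s_1}\le\Gamma,$$
because $s_1\ge e^{-\lambda M}$ and $s_{\rm last}\le e^{\lambda d}$. Each basis has $2^d$ subsets, so $\pi_\sigma$ has mass at most one.

Now let $B$ be a basis of the received list with cost at most $J$. Keeping only the term $B^*$ in the definition of $\pi_\sigma$ and using (A.2),
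$$\pi_\sigma(H(B))\ge\frac{2^{-d}e^{-\lambda f}w(B)}{\Gamma\,W^\circ(J)}\ge\frac{2^{-2d-2f}e^{-2\lambda f}}\Gamma\cdot\frac{w(B)}{W(J)}.$$
At most $2^{2f}$ bases share a safe part. The claimed inequality thus holds with the factor $\Gamma\,2^{2d+4f}e^{2\lambda f}$. Finally, $\Gamma\le3\lambda N$ and $\ln N\le\lambda+d$, so $\ln\Gamma\le C(\lambda+d)$. ∎

### A.5 From the received data to unseen data

The last step is a change of measure of PAC-Bayesian type [13].

Fix two subsamples $\sigma,\sigma'$, and let $H,H'$ belong to the supports of $\pi_\sigma,\pi_{\sigma'}$. Their zero sets are flats of dimensions $j=d-|H|$ and $j'=d-|H'|$. Define
$$D:=\sup_{z,z'}\Big[\frac N8\,\mathbb P(E_z\cap E_{z'})-\frac12\#\{t:x^\circ(t)\in E_z\cap E_{z'}\}\Big]-\lambda(j+j')-2d,$$
where $z$ and $z'$ range over the points of $Z$ on the two flats.

Condition on the clean observations indexed by $\sigma$ and $\sigma'$. This fixes $\pi_\sigma$, $\pi_{\sigma'}$ and the flats, and leaves at least $N/2$ independent observations. By (A.1) and (F3), the conditional probability that $D>s$ is at most $4e^{-s}$. The conditional mean of $e^{D/2}$ is therefore at most $\int_0^\infty\min\{1,4u^{-2}\}\,du=4$. Consequently,
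$$\Xi:=N^{-2M}\sum_{\sigma,\sigma'}\sum_{H,H'}\pi_\sigma(H)\,\pi_{\sigma'}(H')\,e^{D/2}$$
satisfies $\Xi\le4/\beta$ with probability at least $1-\beta$. This event depends only on the clean sample.

Fix a clean sample in this event, any corruption and any $\mathscr A$. Let $(\sigma,B)$ and $(\sigma',B')$ be independent runs of Construction 2, and evaluate $D$ at $H(B)$ and $H(B')$. With expectations now taken over these runs, Lemma 4 gives
$$\mathbb E\exp(D/2-b_\sigma-b_{\sigma'})\le\Xi\le4/\beta .$$
By Jensen's inequality, $\mathbb ED\le4\,\mathbb Eb_\sigma+2\ln(4/\beta)$.

The vertex $z_B$ lies on the flat of $H(B)$, which has dimension at most $2f_\sigma$. Also $\mathbb Ef_\sigma\le mM/N$. Taking $z=z_B$ and $z'=z_{B'}$ in the supremum, and using independence of the runs, we get
$$\frac N8\,\mathbb P(p^2)-\frac12\sum_tp(x^\circ(t))^2\le C\Big(d+\lambda+\frac{\lambda mM}N+\ln\frac1\beta\Big).$$
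The sum on the left exceeds the one in Lemma 3 by at most $m$. By (3), $1-R(I_\rho)\le16\,\mathbb P(p^2)$. Hence
$$N\big(1-R(I_\rho)\big)\le C\Big(k+m+\frac{dN}M+\lambda+\frac{\lambda mM}N+\ln\frac1\beta\Big).$$

By (5) and $\lambda\le3L$, we have $dN/M\le8d+8\sqrt{mdL}$ and $\lambda mM/N\le\sqrt{mdL}+3L$. Construction 2 is used only when $md>L$, so $L\le\sqrt{mdL}$. This proves (6). ∎

## B Proof of Theorem 2

It suffices to prove the bound for each term of $\Psi$ separately. Some distributions below are chosen at random, and averaging then yields a fixed distribution with at least the same failure probability. A cost-respecting method always returns intervals of length at most $2J$.

### B.1 The terms $k+m$, $\ln(1/\beta)$ and $d$

Let $\varphi=0$, and let $y$ equal $1$ with probability $\eta$ and $0$ otherwise. If at most $k$ ones are received, then $J=0$ and $\hat I(0)\subseteq\{0\}$, so $1-R(\hat I)\ge\eta$.

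For $\eta=(k+m)/(4N)$, the clean sample contains at most $k+m$ ones with probability at least $3/4$. The adversary turns up to $m$ of them into zeros, which gives the term $k+m$. For $\eta=\min\{1/2,\ln(1/\beta)/(2N)\}$, there are no ones with probability $(1-\eta)^N>e^{-2\eta N}\ge\beta$, which gives the term $\ln(1/\beta)$.

Next, put mass $1/(2N)$ on each of the $n=d-2$ coordinate vectors, with outputs fixed by independent fair bits. Put the remaining mass on $(0,0)$. Again $J=0$. Each vector is unseen with probability at least $1/2$, and is then mispredicted with probability at least $1/2$. The number of mispredicted vectors has mean at least $n/4$, so it is at least $n/8$ with probability at least $1/7$. In that case $1-R(\hat I)\ge d/(32N)$.

### B.2 The term $\min\{md,\sqrt{mdL}\}$

We may assume that $m\ge1$. We may also assume that $N/d$ exceeds a large absolute constant, since otherwise the term $d$ already gives a constant lower bound. Set
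$$q:=\lfloor n/2\rfloor\ge\frac d5,\qquad\xi:=\frac N{2q},\qquad K:=1+\Big\lceil\frac{2\xi}{\ln\xi}\Big\rceil,\qquad h:=\frac1{2q(K-1)}.$$
Then $\xi\ge N/d$ and $\frac13\ln\xi\le Nh\le\frac12\ln\xi$. For large $N/d$ it follows that
$$Nh\ge L/4,\qquad e^{Nh}/K\le1/800.\tag{B.1}$$

Take $q$ mutually orthogonal coordinate planes in $\mathbb R^n$. Let $e_{j,u}$ be the unit vector at angle $\pi u/K$ in plane $j$, for $u=1,\dots,K$. Put $Y:=1+1/\cos(\pi/K)>2$. For a number $a\in[1/2,q/2]$ to be chosen later, let
$$s:=\min\{1/(2q),\ m/(100aN)\}.$$

*The distribution.* Choose independent uniform directions $g_j\in\{1,\dots,K\}$. Independently, form a set $F$ that contains each plane with probability $a/q\le1/2$, independently across planes. Each observation has one of the following types.

- *Background of plane $j$*, with probability $1/(2q)$ for each $j$. The observation is $(e_{j,u},0)$, with $u$ uniform among the directions other than $g_j$. Each such point has mass $h$.
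- *Spike of plane $j$*, with probability $s$ for each $j$. The observation is $(e_{j,g_j},Y)$ if $j\notin F$, and $(0,0)$ if $j\in F$.
- *Blank*, with the remaining probability. The observation is $(0,0)$.

*The corruption.* The adversary may be assumed to know the types, since it can sample them from their conditional law. Let $U_j\ni g_j$ be the set of directions absent from the background sample of plane $j$. For $j\notin F$, put $u_j=g_j$. For $j\in F$, the adversary draws $u_j$ uniformly from $U_j$ and changes every spike of plane $j$ to $(e_{j,u_j},Y)$.

The expected number of changes is $asN\le m/100$. If more than $m$ are needed, the adversary does nothing. This has probability at most $1/100$. We analyze the data with all changes made and subtract this probability at the end.

*The intervals are short.* Take $r=0$, $\gamma=1$ and $c=\sum_je_{j,u_j}/\cos(\pi/K)$. This model covers all the data, because $|e_{j,u}^Te_{j,u_j}|\le\cos(\pi/K)$ for $u\ne u_j$. Hence $J\le1$, and no returned interval contains both $0$ and $Y$.

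*The set $F$ is hidden.* Given the types and the background observations, the $g_j$ are independent and uniform on the sets $U_j$. So the $u_j$ have that same conditional law whatever $F$ is. The data are a function of the types, the background and the $u_j$. Therefore
$$T:=\{j:Y\in\hat I(e_{j,u_j})\}$$
is independent of $F$.

*Forged spikes usually lie on background mass.* Suppose plane $j$ has $N_j$ background observations. Each of the $K^{N_j}$ sequences of directions then has probability $|U_j|/(K(K-1)^{N_j})$. Since $N_j$ is binomial with parameters $N$ and $1/(2q)$,
$$\operatorname{Prob}\{u_j=g_j\mid j\in F\}=\mathbb E\frac1{|U_j|}\le\frac1K\,\mathbb E\Big(\frac K{K-1}\Big)^{N_j}=\frac{(1+h)^N}K\le\frac1{800}.\tag{B.2}$$
By Markov's inequality, except with probability $1/100$, fewer than $a/8$ planes of $F$ have $u_j=g_j$.

*The loss.* Rejecting a genuine spike loses mass $s$. Accepting a forged spike with $u_j\ne g_j$ loses mass $h$. Thus
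$$1-R(\hat I)\ge s\,|T^c\setminus F|+h\,\#\{j\in T\cap F:u_j\ne g_j\}.$$

Condition on $T$. If $|T|\le q/2$, then $|T^c\setminus F|\ge q/4$ with probability at least $1/2$. Otherwise $|T\cap F|$ is binomial with mean $\nu\ge a/2\ge1/4$. By the Paley–Zygmund inequality, it is at least $a/4$ with probability at least $\nu/(4(1+\nu))\ge1/20$.

Subtract the two exceptional probabilities and use (B.1). With probability at least $3/100>\beta$,
$$1-R(\hat I)\ge\min\Big\{\frac{qs}4,\frac{ah}8\Big\}\ge\min\Big\{\frac18,\ \frac{qm}{400aN},\ \frac{aL}{32N}\Big\}.$$

It remains to choose $a$. Let $a_*=\sqrt{qm/L}$.

- If $1/2\le a_*\le q/2$, take $a=a_*$. The last two entries are both of order $\sqrt{mdL}/N$.
- If $a_*<1/2$, take $a=1/2$. Then $L>4qm$, and both entries are at least a constant times $md/N$.
- If $a_*>q/2$, then $\sqrt{mdL}\le Cm$, and the bound follows from Section B.1. ∎

## C Proof of Proposition 1

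Use the distribution of Section B.2 with $s=0$ and with blanks equal to $(0,1)$. Draw each $u_j$ uniformly from $U_j$. Call plane $j$ *good* if $u_j\ne g_j$ and at least two of its directions were observed.

Split the $K-1$ background directions of a plane into two parts, each holding at least a third of them. Each part is unobserved with probability at most $e^{-\xi/3}$. Together with (B.2), this shows that a plane fails to be good with probability at most $1/800+2e^{-\xi/3}\le1/10$. Fewer than two blanks occur with probability $(N+1)2^{-N}\le1/10$. Hence, with probability at least $1/2$, there are at least $q/2$ good planes and at least two blanks.

On this event, let $\mathcal C$ be the set of vectors $c$ with $|c^T\varphi|\le1$ for all background observations. It is a product over the planes and any unused coordinate, and its factors in good planes are bounded. The adversary replaces one blank by
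$$\varphi^*=q^{-1/2}\sum_{j\text{ good}}e_{j,u_j},\qquad y^*=1+\max_{c\in\mathcal C}c^T\varphi^* .$$

A remaining blank forces $\gamma\ge1$, and cost $1$ is feasible. Every minimizer therefore has $\gamma=1$, $r=0$, and a vector $c$ that maximizes $c^T\varphi^*$ over $\mathcal C$. By the product structure,
$$c^Te_{j,u_j}\ge1/\cos(\pi/K)>1$$
in each good plane. The corresponding points $(e_{j,u_j},0)$ are all mispredicted, and their total mass is at least $qh/2\ge dL/(40N)$. Averaging over the $g_j$ gives a fixed distribution. ∎
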